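# A Short Proof of the Sandwich Guarantee for Competitive Influence Maximization with Group Consensus and Cumulative Exposure

Claude

*Autonomous unpublished manuscript*

In social networks with groups, a collective decision can overturn the opinions of individual members. Chen et al. [3] model this effect and give a budgeted seed selection algorithm, SBG. Their main theorem is a data-dependent approximation guarantee built on the factor $1-1/\sqrt e-\epsilon$. We give a short proof of this guarantee that imports only the Chernoff and Bernstein inequalities. The main simplification concerns the factor $1-1/\sqrt e$, which we obtain by integrating a two-step function.

The proof applies to the live-edge spread used in the analysis of [3], which equals the threshold spread when exposure is cumulative. It needs a positive lower estimate of the optimum, as SBG does, and a few stated corrections to the pseudocode. We also show that the guarantee is false if thresholds count only current opinions.

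CCS Concepts: • **Information systems** → **Social networks**; • **Theory of computation** → **Approximation algorithms analysis**

Additional Key Words and Phrases: Group Consensus, Budgeted Maximum Coverage, Sandwich Approximation

## 1 Introduction

Competing opinions spread through an online social network both between individuals and through the groups they join. The **group consensus-based competitive linear threshold (GCLT)** model of Chen et al. [3] combines these two channels. The **budgeted competitive influence maximization (BCIM)** problem asks for an affordable seed set with the largest expected spread $I$ against a given competitor.

Since $I$ is not submodular, SBG approximately maximizes two coverage functions $L\le I\le U$. It then returns the candidate, $S_L$ or $S_U$, with the larger estimated spread. Theorem 5.1 of [3] states that the output $S_P$ satisfies

$$
I(S_P)\ \ge\ \max\left\{\frac{I(S_U)}{U(S_U)},\frac{L(S_L^*)}{I(S_P^*)}\right\}\frac{1-\epsilon'}{1+\epsilon'}\left(1-\frac1{\sqrt e}-\epsilon\right)I(S_P^*), \tag{1}
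$$

where $S_P^*$ and $S_L^*$ are optimal for $I$ and $L$.

**Our Motivation.** The last step toward (1) takes only a few lines. The work lies in its premises: the bounds $L\le I\le U$, the greedy factor, and two sampling guarantees. Much of this is cited or stated without proof in [3]. Moreover, the cited proof of the greedy factor has a known gap, whose published repair solves an auxiliary optimization problem.

**Our Contributions.** We prove (1) and its premises under the conventions of Section 3.3.

- For cumulative exposure, we obtain both bounds on $I$ by tracing an opinion back to its seed (Section 4).
- We give a direct proof of the factor $1-1/\sqrt e$. The gap to the optimum decays first at rate $1$ and then at rate $1/2$, and the total exponent is always $1/2$ (Section 5.1).
- We derive both sampling guarantees from fixed-sample tail bounds, without a stopping-rule theorem, and deduce (1) (Sections 5.2 and 5.3).
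- We show that (1) fails if exposure is not cumulative (Appendix A).

## 2 Related Work

### 2.1 Influence Maximization

Kempe et al. [9] introduced the live-edge representation of threshold diffusion, and He et al. [8] extended it to competition. Reverse sampling is due to Borgs et al. [2]. The sample size used by SBG follows IMM [17], and its stopping test follows OPIM-C [16]. Lu et al. [11] introduced sandwich approximation, which Pham et al. [14] applied to budgeted competition.

SBG estimates spreads with the three-phase method of Dagum et al. [6]. X. Chen [4] reports a gap in the proof of their stopping-rule theorem and supplies another proof.

### 2.2 Budgeted Maximum Coverage

Khuller et al. [10] claimed the factor $1-1/\sqrt e\approx0.393$ for the better of the greedy set and the best singleton. Tang et al. [15] explain a gap in that proof, crediting Zhang et al. with its discovery. They recover the factor, and also obtain $0.405$, by solving auxiliary optimization problems.

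The earlier analysis of Cohen and Katzir [5] gives about $0.387$, which is too small for (1). Feldman et al. [7] obtain $0.427$. Baliga et al. [1] determine the exact ratio, about $0.42944$, with computer assistance.

### 2.3 Our Differences

Setting aside one expensive optimal item is an established idea [7, 15, 18], and inequality (5) below is standard. Our addition is to weaken the second decay rate to the constant $1/2$. The cost of the item then cancels, leaving nothing to optimize. We have not seen this argument elsewhere.

We also shorten the analysis of the estimator in [3, 6] by using only an upper bound on its pilot estimate. Lemma 4.1 adapts [9], Lemma 5.2 follows [16, 17] and uses Lubell's counting argument [12], and the final comparison is that of [3, 11]. We include these proofs for completeness and claim no novelty for them.

## 3 Propagation Model and Problem Definition

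### 3.1 System Settings

The set $V$ of $n$ users is partitioned into groups. We are given costs $c(v)\ge0$, a budget $B\ge0$, and competitor seeds $S_N$. A set $S\subseteq V\setminus S_N$ is *feasible* if $c(S)\le B$.

Each group is represented by an additional *group node*. Every node $z$, whether a user or a group node, has incoming weights $w^\pm(u,z)\ge0$ from users $u$. We write $w^\pm(A,z)=\sum_{u\in A}w^\pm(u,z)$ and require $w^\pm(V,z)\le1$. A group node receives weight only from its members.

**Table 1. Notations**

| Notation | Description |
|---|---|
| $\alpha$ | $1-1/\sqrt e$, which is less than $2/5$ |
| $\lambda(v)$ | Probability that $v$ accepts its group's decision |
| $S_P^*,\ S_L^*$ | Feasible maximizers of $I$ and $L$ |
| $k_{\max}$ | Largest size of a feasible set |
| $\mathrm{Cov}_{\mathcal R}(S)$ | Number of sets in $\mathcal R$ that meet $S$ |
| $\epsilon,\epsilon',\delta,\delta',\eta$ | Accuracy and confidence parameters in $(0,1)$ |

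### 3.2 GCLT Model

**Definition 1 (GCLT with cumulative exposure).** Every node $z$ draws thresholds $\theta^\pm(z)$ uniformly from $[0,1]$ and tosses a fair coin. Every user $v$ is a *follower* of its group with probability $\lambda(v)$. All these choices are independent.

At step $0$, the seeds $S$ are positive, those in $S_N$ are negative, and all other nodes are inactive. Let $A_t^\pm$ be the set of users that have held sign $\pm$ at some step up to $t$. Node $z$ receives its $\pm$ *signal* at the first step $t\ge1$ with $w^\pm(A_{t-1}^\pm,z)\ge\theta^\pm(z)$. Each step has two phases.

1. Every inactive group node that receives a signal takes its sign. The group node and all its followers hold that sign from then on, whatever their previous states.
2. Every user that is still inactive and receives a signal takes its sign.

A node's coin decides between simultaneous signals. The spread $I(S)$ is the expected number of users that are positive at the end.

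### 3.3 Conventions

The statement in [3] needs the following clarifications.

1. **Spread.** Equations (3)–(6) of [3] count the current holders of an opinion, whereas the analysis there uses the live-edge spread. These differ. Definition 1 gives the live-edge spread, and (1) is false for the other one.
2. **Sampled sets.** We define the upper and lower sets by precise path conditions. We do not certify the search routines, Algorithms 1–3 of [3], that are meant to generate them.
3. **Singleton.** The best singleton is chosen among all feasible singletons. The printed Algorithm 4 searches a list that it has already emptied.
4. **Last round.** The last sampling round has at least $\Lambda_{\max}$ sets, as the analysis in [3] presumes. The printed loop ends one doubling earlier. For that loop, our proof gives $\sqrt2\,\epsilon$ in place of $\epsilon$.
5. **Probability.** Theorem 5.1 of [3] leaves its failure probability implicit. We state it explicitly.

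## 4 GCLE Model

### 4.1 Construction of the GCLE Model

In the **group consensus-based competitive live-edge (GCLE)** model, parents replace thresholds. Independently for each node and sign, $z$ picks the parent $\pi^\pm(z)=u$ with probability $w^\pm(u,z)$, and no parent with the remaining probability. Its $\pm$ signal arrives at the first step $t$ with $\pi^\pm(z)\in A_{t-1}^\pm$. The other rules are unchanged.

**Lemma 4.1.** *The GCLE model and Definition 1 give the same distribution of states.*

*Proof.* Fix the followers and coins. A schedule of signal times determines all states, and hence the increasing sets $A_t^\pm$. By induction on $t$, the schedule occurs exactly when every threshold or parent, tested against these fixed sets, gives its scheduled time. These conditions are independent. In both models, time $t$ has probability $w^\pm(A_{t-1}^\pm\setminus A_{t-2}^\pm,z)$, where $A_{-1}^\pm=\emptyset$, and time $\infty$ has the remaining probability. □

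We work in the GCLE model from now on. A *route* of sign $\pm$ is a walk, possibly without edges, that uses *parent edges* $\pi^\pm(z)\to z$ of length $1$ and edges of length $0$ from group nodes to their followers. Let $d(z)$ be the least length of a negative route from $S_N$ to $z$, or $\infty$ if there is none.

Suppose that $z$ first takes a given sign at step $t$. Then $z$ is a seed of that sign, or it copied its group at step $t$, or it responded to a parent that first took the sign at step $t-1$. Tracing back gives a *causal route* of length $t$ from a seed of that sign to $z$, with this property:

> $(*)$ If a prefix of length $s$ ends with a parent edge, then its last node left the inactive state at step $s$, through its own signal.

In particular, no node $z$ is negative before step $d(z)$.

### 4.2 Formulation of the Upper Bound

Draw the parents and followers, and a uniform target $v\in V$. Let $R_U$ be any set, determined by this draw, that contains every $u\in V\setminus S_N$ having a positive route to $v$ on which

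- no parent edge enters $S_N$ or a follower of a group node with $d=1$, and
- no parent edge, except possibly the first edge, enters a node with $d=1$.

Put $U(S)=n\Pr[S\cap R_U\ne\emptyset]$.

**Lemma 4.2.** *$I(S)\le U(S)$ for all $S\subseteq V\setminus S_N$.*

*Proof.* Suppose that $v$ ends positive. The nodes excluded by the first condition are never activated by their own signals. Every node with $d=1$ is active by the end of step $1$. By $(*)$, the positive causal route to $v$ therefore satisfies both conditions, so $S$ meets $R_U$. Now use $I(S)=n\Pr[v\text{ ends positive}]$. □

### 4.3 Formulation of the Lower Bound

A positive route is *fast* if every prefix that ends with a parent edge, at a node $z$, has length less than $d(z)$. A user $u$ *blocks* a group node $x$ if every negative route from $S_N$ to $x$ has a parent edge into some node $y$ that $u$ reaches by a fast route of length less than $d(y)$.

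Let $R_L$ consist of the users $u\notin S_N$ that have a fast route to $v$ and, if $v$ is a follower, block its group node. This formalizes both conditions in [3, Section 4.3], since blocking is vacuous when no negative route exists. Put $L(S)=n\Pr[S\cap R_L\ne\emptyset]$.

**Lemma 4.3.** *$L(S)\le I(S)$ for all $S\subseteq V\setminus S_N$.*

*Proof.* We claim that if a fast route of length $t$ leads from $S$ to $z$, then $z$ is positive at step $t$. Use induction on the number of edges. A follower copies its positive group at once. If the last edge is a parent edge, then $z$ has received a signal by step $t$, so it is active. It is not negative, because $t<d(z)$.

Now let $u\in S\cap R_L$. Then $v$ becomes positive, and it stays so unless it follows a group node that becomes negative. The causal route to that group node would have a parent edge into a node $y$ that, by the claim, is positive before step $d(y)$. By $(*)$, however, $y$ is inactive before step $d(y)$. Hence $v$ ends positive. □

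SBG needs a number $Q$ with $0<Q\le L(S_L^*)$. The choice in [3] is

$$
Q=\sum_{v\in V}\lambda(v)\,w^+(S_0,x_v)\bigl(1-w^-(S_N,x_v)\bigr), \tag{2}
$$

where $S_0$ is feasible and $x_v$ is the group node of $v$. This choice is valid whenever it is positive. Indeed, the summand is the probability that $v$ is a follower, $\pi^+(x_v)\in S_0$, and $d(x_v)>1$. On that event, $\pi^+(x_v)\to x_v\to v$ is fast and $\pi^+(x_v)$ blocks $x_v$. Thus $Q\le L(S_0)$.

## 5 SBG: Proof of the Approximation Guarantee

We assume $\epsilon<\alpha$, since otherwise (1) is trivial. Let $W$ be a sum of independent $[0,1]$-valued variables with mean $m$, so that $\operatorname{Var}W\le m$. For $s>0$, the Chernoff and Bernstein inequalities [13] state that

$$
\Pr[W\le m-s]\le\exp\left(-\frac{s^2}{2m}\right), \tag{3}
$$

$$
\Pr[\pm(W-m)\ge s]\le\exp\left(-\frac{s^2}{2\operatorname{Var}W+2s/3}\right)\quad\text{for either sign}. \tag{4}
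$$

### 5.1 MaxCov-Budget: Two Decay Rates

Let $f$ be monotone and submodular on $V\setminus S_N$, with $f(\emptyset)=0$. An example is $f=\mathrm{Cov}_{\mathcal R}$. MaxCov-Budget first takes all users of cost zero. While some unchosen user fits the remaining budget, it adds a fitting user of largest *density*, meaning marginal gain divided by cost. It returns the better of the resulting set $G$ and the best feasible singleton.

**Lemma 5.1.** *The output has value at least $\alpha f(O)$ for every feasible $O$.*

*Proof.* The cases $B=0$ and $f(O)=0$ are immediate, so scale to $B=f(O)=1$. Suppose that $G$ and all feasible singletons have value below $\alpha<2/5$. Let $o$ be a costliest member of $O$, and put $h=\max\{c(o),1/2\}$.

Consider a greedy set $S$ of cost $t\le h$, with gap $\Delta=1-f(S)>3/5$. Choose a comparison set $T$ as follows.

- If $t\le1-h$, let $T=O$.
- If $1-h<t\le h$, let $T=O\setminus\{o\}$. Here $h=c(o)>1/2$, so $c(T)\le1-h<1/2$. Also $f(T)\ge1-f(\{o\})>3/5$.

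In both cases every member of $T$ fits the remaining budget, and $T\not\subseteq S$ because $f(T)>f(S)$. So the run continues. By submodularity, the next density $D$ satisfies

$$
D\,c(T)\ \ge\sum_{y\in T\setminus S}\bigl(f(S\cup\{y\})-f(S)\bigr)\ \ge\ f(T)-f(S). \tag{5}
$$

In the first case, $D\ge\Delta$. In the second, $D\ge2(\Delta-2/5)\ge\Delta/2$.

Let $r(t)$ equal $1$ on $[0,1-h]$, $1/2$ on $(1-h,h]$, and $0$ afterwards. Since $r$ is nonincreasing, a step from cost $t$ to cost $t'$ multiplies the gap by at most $1-r(t)(t'-t)\le\exp(-\int_t^{t'}r)$. The run passes cost $h$, so

$$
1-f(G)\le\exp\left(-(1-h)-\frac{2h-1}{2}\right)=e^{-1/2}.
$$

This contradicts $f(G)<\alpha$. □

### 5.2 OPIM-B: From Samples to the Bounding Functions

Fix $\sigma\in\{L,U\}$. Put $k=\min\{k_{\max},\lfloor n/2\rfloor\}$ and

$$
M=\binom nk+n,\qquad a=\ln\frac2\eta,\qquad b=\ln\frac{2M}\eta,\qquad
\Lambda_{\max}=\frac{2n(\alpha\sqrt a+\sqrt{\alpha b})^2}{\epsilon^2Q}.
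$$

Equation (16) of [3] takes $\eta=\delta$, while the error accounting there uses $\eta=\delta/3$. We cover both.

OPIM-B runs for at most $i_{\max}$ rounds. Each round has two independent collections $\mathcal R_1,\mathcal R_2$, each containing $N$ independent copies of $R_\sigma$. The sizes $N$ are fixed in advance, double between rounds, and reach at least $\Lambda_{\max}$ in round $i_{\max}$.

A round applies MaxCov-Budget to $\mathcal R_1$ and obtains $S$. With $H=\mathrm{Cov}_{\mathcal R_1}(S)/\alpha$, $W=\mathrm{Cov}_{\mathcal R_2}(S)$ and $q=\ln(3i_{\max}/\delta)$, it computes

$$
\overline m=\left(\sqrt{H+\tfrac q2}+\sqrt{\tfrac q2}\right)^2,\qquad
\underline m=\left(\sqrt{W+\tfrac{2q}9}-\sqrt{\tfrac q2}\right)^2-\frac q{18}.
$$

It returns $S$ if $\underline m\ge(\alpha-\epsilon)\overline m$ or if this is the last round.

**Lemma 5.2.** *Suppose that $0<Q\le L(S_L^*)$, and let $O$ be a feasible maximizer of $\sigma$. With probability at least $1-\eta-2\delta/3$, the output satisfies $\sigma(S)\ge(\alpha-\epsilon)\sigma(O)$.*

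*Proof.* Imagine that all rounds are carried out. In a given round, write $m_T=N\sigma(T)/n$ and $m=m_O$. Call $T$ *bad* if $m_T<(\alpha-\epsilon)m$.

*The stopping test.* Lemma 5.1 gives $\mathrm{Cov}_{\mathcal R_1}(O)\le H$. We have $H=\overline m-\sqrt{2q\overline m}$, and $x-\sqrt{2qx}$ increases for $x\ge\overline m$. Hence $m>\overline m$ implies $\mathrm{Cov}_{\mathcal R_1}(O)<m-\sqrt{2qm}$. By (3), this has probability at most $e^{-q}$.

For $x\ge0$, let $s(x)$ be the positive root of $s^2=q(2x+2s/3)$; it increases with $x$. Expanding the definition of $\underline m$ gives $W=\underline m+s(\underline m)$ whenever $\underline m>0$. Hence $\underline m>m_S$ implies $W>m_S+s(m_S)$. By (4), conditionally on $\mathcal R_1$, this also has probability at most $e^{-q}$.

Outside these two events, a bad set fails the test. Their total probability over all rounds is at most $2i_{\max}e^{-q}=2\delta/3$.

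*The last round.* Put $s=\sqrt{2\alpha bm}$. From $N\ge\Lambda_{\max}$ and $\sigma(O)\ge Q$ we get $\epsilon m\ge\alpha\sqrt{2am}+s$. By (3) and Lemma 5.1, except with probability $e^{-a}=\eta/2$,

$$
\mathrm{Cov}_{\mathcal R_1}(S)\ge\alpha\bigl(m-\sqrt{2am}\bigr)\ge(\alpha-\epsilon)m+s.
$$

By (4) and $s\le\epsilon m$, a fixed bad set has this much coverage with probability at most $\exp(-s^2/(2\alpha m))=\eta/(2M)$.

Every possible output is a singleton or a maximal feasible set. A random ordering of $V$ has at most one maximal feasible set as an initial segment, and each such set appears with probability at least $1/\binom nk$. There are therefore at most $M$ possible outputs, and a union bound finishes the proof. □

The only property of $H$ used is $H\ge\mathrm{Cov}_{\mathcal R_1}(O)$. The lemma therefore also holds for any tighter valid bound, such as the one in [3, Section 5.2.3].

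### 5.3 SBG: Sandwich Approximation

#### 5.3.1 Estimating the Spread

One simulation from $S$ returns the final fraction of positive users. Let $\mu=I(S)/n$ be its mean and $\nu$ its variance. Put $K=4(e-2)>2.87$ and $\ell=\ln(4/\delta')$. Algorithm 6 of [3] uses fresh simulations in each of three phases.

1. Simulate until the sum reaches $\Upsilon=1+4K(1+\epsilon')\ln(8/\delta')$. Let $\hat\mu$ be $\Upsilon$ divided by the number of simulations.
2. Let $\hat\nu$ be the average of $(X-X')^2/2$ over $N_2=\lceil2K\ell/(\epsilon'\hat\mu)\rceil$ pairs of simulations $X,X'$.
3. Let $\hat I(S)$ be $n$ times the average of $N_3$ simulations, where
$$N_3=\left\lceil\frac{9K\ell\max\{2\hat\nu,\,2\epsilon'\hat\mu\}}{4(\epsilon'\hat\mu)^2}\right\rceil.$$

The procedure halts almost surely if $\mu>0$. If $\mu=0$, its first phase never ends.

**Lemma 5.3.** *If $I(S)>0$, then $|\hat I(S)-I(S)|\le\epsilon'I(S)$ with probability at least $1-\delta'$.*

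*Proof.* If $\hat\mu>8\mu/5$, then the first $\lfloor5\Upsilon/(8\mu)\rfloor$ simulations sum to at least $\Upsilon$, while their expected sum is at most $5\Upsilon/8$. By (4) and $\Upsilon\ge11\ell$, this has probability at most $e^{-3\Upsilon/32}\le e^{-\ell}$.

Condition on a value $\hat\mu\le8\mu/5$, and put $\beta=\epsilon'\mu$. Substitution gives

$$
N_2\beta\ge3\ell,\qquad N_3\beta^2\ge\ell\max\{5\hat\nu,\,8\beta\}.
$$

We claim that $N_3\beta^2\ge\ell(2\nu+2\beta/3)$, except with probability $e^{-\ell}$. If $\nu\le3\beta$, the term $8\beta$ suffices. Otherwise $N_2\nu\ge9\ell$. Each term in $\hat\nu$ lies in $[0,1]$ and has mean $\nu$, so (3) gives $\hat\nu\ge\nu/2$ except with probability $e^{-\ell}$. Then the term $5\hat\nu$ suffices.

Given the claim, (4) shows that the last average misses $\mu$ by more than $\beta$ with probability at most $2e^{-\ell}$. The total is $4e^{-\ell}=\delta'$. □

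#### 5.3.2 The Main Theorem

SBG runs OPIM-B on $L$ and $U$ to obtain $S_L$ and $S_U$. Its output $S_P$ is the candidate with the larger $\hat I$.

**Theorem 5.1.** *Let $I$ be the GCLE spread, equivalently the spread of Definition 1, and suppose that $0<Q\le L(S_L^*)$. The probability that SBG, as specified above, returns a set violating (1) is at most $2\eta+4\delta/3+2\delta'$. For $\eta=\delta/3$, this is $2\delta+2\delta'$. The algorithm halts almost surely unless a candidate has spread zero.*

*Proof.* Exclude the failure events of Lemmas 5.2 and 5.3 for both candidates. Then $U(S_U)\ge(\alpha-\epsilon)Q>0$ and $I(S_P^*)\ge Q>0$, so both ratios in (1) are defined. Since $L\le I\le U$,

$$
I(S_L)\ge L(S_L)\ge(\alpha-\epsilon)L(S_L^*),\qquad
U(S_U)\ge(\alpha-\epsilon)U(S_P^*)\ge(\alpha-\epsilon)I(S_P^*).
$$

Multiply the second chain by $I(S_U)/U(S_U)$ to obtain a lower bound on $I(S_U)$. Finally, for either candidate $S$,

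$$
(1+\epsilon')I(S_P)\ge\hat I(S_P)\ge\hat I(S)\ge(1-\epsilon')I(S).
$$

Together these inequalities give (1). □

## 6 Conclusion

We have proved the SBG guarantee for the live-edge spread, with its original approximation factor, from two classical tail bounds. Causal routes give both bounding functions, and two constant decay rates give the greedy factor.

The result has three limitations. It does not certify the printed search routines, although Section 5 applies to any sampled sets with $L\le I\le U$. It does not reach the sharper greedy constants of [1, 7, 15], which (1) does not require. It also cannot be extended to thresholds that count only current opinions without changing $L$.

## Appendix

### A Failure of the Guarantee without Cumulative Exposure

Suppose that the thresholds at step $t$ count only the users holding the relevant sign at step $t-1$. Take users $a_0,\dots,a_J$, $b_0,\dots,b_J$ and $v_1,\dots,v_J$. The pairs $\{a_i,b_i\}$ for $i\ge1$ are groups with group nodes $x_i$. All other groups are singletons, and $x_0$ is the group node of $a_0$. Let $\lambda\equiv1$ and $S_N=\{b_0\}$, and make $a_0$ the only affordable user. The nonzero weights, for $1\le i,j\le J$, are

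$$
w^+(a_0,x_0)=w^+(a_{i-1},a_i)=w^-(b_{i-1},b_i)=w^-(b_i,x_i)=1,\qquad w^+(a_i,v_j)=1/J.
$$

Formula (2) with $S_0=\{a_0\}$ gives $Q=1$.

Seed $a_0$. For $i\ge1$, user $a_i$ becomes positive at step $i$, and its group turns it negative at step $i+1$. At most one of $a_1,\dots,a_J$ is therefore positive at any step, so each $v_j$ becomes positive with probability $1/J$. Hence $I(\{a_0\})=2$, and this is the optimum.

In every live-edge sample, however, $v_j$ has some positive parent $a_i$. The route $a_0\to\dots\to a_i\to v_j$ is fast, because $d(a_s)=s+1$ for $s\ge1$ and $d(v_j)=\infty$. No negative route reaches the group node of $v_j$. Thus $L(\{a_0\})\ge J$, and (1) would imply

$$
2\ge\frac{1-\epsilon'}{1+\epsilon'}(\alpha-\epsilon)J.
$$

For any $\epsilon<\alpha$, this fails when $J$ is large. By Lemma 4.3, the live-edge spread is at least $J$, so the equivalence in Theorem 4.1 of [3] also fails under this reading.
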